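\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\opt}{\mathsf{opt}_k}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Learning $k$-qubit Quantum Operators via Multiplicative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that reads only $k$ out of $d$ qubits should be learnable from few
samples. The main theorem of Heidari and Szpankowski states that
$O(4^k\epsilon^{-2}\log(K/\delta))$ labeled quantum states suffice, where
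$K=d^k4^k/(k-1)!$. We give a short, elementary proof of this bound for all
$k,d,\epsilon,\delta$, with an absolute constant.

The proof consists of (i) the classical multiplicative-weights argument, which
carries over to quantum samples because the matrix logarithm lies below its
tangent; and (ii) Bernstein's inequality, when $\log(K/\delta)$ is very large.
The original argument omits a variance factor that is exponential in $k$. We
show that its algorithm meets the bound for each fixed $k$, but cannot meet it
uniformly in $k$. At constant confidence, our proof gives the stronger bound
$O((4^k+\log\binom dk)/\epsilon^2)$.
\end{abstract}

\section{Introduction}

A small quantum processor can act on only a few qubits of a large system. To
use it as a classifier, one must learn both which qubits to read and how to
measure them. \citet{HS21} study this task in the quantum probably
approximately correct (QPAC) model. Their main theorem bounds the excess loss
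achievable from $n$ samples by $O(\sqrt{4^k\log(K/\delta)/n})$.

Their route is to estimate every Pauli coefficient of weight at most $k$ from
random single-qubit measurements, and then to convert coefficient errors into
loss through a chain of norm inequalities. The first step has a gap. The
Chernoff bound in the proof of their Theorem~2 treats the single-sample
estimates as bounded by one. In their algorithm, however, the estimate for a
Pauli operator of weight $w$ has second moment $3^w$. This is harmless for
fixed $k$, but it leaves the factor $4^k$ unproved.

A learner does not have to estimate all of these incompatible observables. It
only has to name one good predictor. Classically, it can draw a predictor with
probability proportional to a product weight, and the analysis follows the
logarithm of the total weight. We do the same with operator-valued weights.

\paragraph{Contributions:}
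We prove the stated bound in full (Theorem~\ref{thm:main}). The main step is
Theorem~\ref{thm:weights}, where a single explicit measurement outputs the
predictor and the analysis is a telescoping sum. Noncommutativity is handled by
one matrix inequality, proved by completing a square (Fact~\ref{fact:tangent}).
Beyond that, we use only textbook scalar inequalities and the volume bound for
nets. No theorem on tomography, gentle measurement, quantum entropy or minimax
is needed, and no lemma of \citet{HS21} is assumed.

The original theorem also names a particular algorithm, Algorithm~1 of that
paper, which we call the \emph{Pauli learner}. Lemma~\ref{lem:pauli} proves this
clause in a few lines if the hidden constant may depend on $k$. With an absolute
constant the clause is false (Proposition~\ref{prop:lower}), so a change of
algorithm cannot be avoided.

\subsection{Related Works}

Random Pauli measurements are analyzed by \citet{HKP20}. The variance bound in
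Lemma~\ref{lem:pauli} is theirs, and we include its proof. \citet{Yu20} uses
such measurements to learn all $k$-qubit marginals from
$O(10^k\epsilon^{-2}\log(\binom dk/\delta))$ copies, and \citet{HS24} apply
classical shadows to general measurement classes. Lower bounds for tomography
with single-qubit measurements are due to \citet{ADLY25a,ADLY25b}.
Proposition~\ref{prop:lower} adapts their random high-weight Pauli
perturbations to classification.

With joint measurements, the threshold search of \citet{BO21} selects among $M$
observables at a cost of order $\log^2M$. The closest work to ours is that of
\citet{JHL26} and \citet{GPSTW26}, who estimate $M$ observables from
$O(\epsilon^{-2}\log M\log(M/\delta))$ copies. Applied to the Pauli operators at
accuracy $2^{-k}\epsilon$, this exceeds the desired bound by a factor $\log K$.
Both papers use a variant of the pretty good measurement for a prior on states,
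followed by the minimax theorem. The former also measures a uniformly random
number of copies, and derives a bias bound of order $\sqrt{\log M/n}$ from
recovery maps. Our measurement has the same form, but it is built from the
predictors, so no prior on states enters. We know of no earlier complete proof
of Theorem~\ref{thm:main} with an absolute constant.

Normalizing a measurement by the derivative of the logarithm is an idea of
\citet{BT23}. The other ingredients come from classical online learning: the
potential argument \citep{LW94}, its version with linear factors \citep{CMS07},
weights integrated over a convex class \citep{Cover91}, shrinking that class
toward its best element \citep{BK99}, and discarding the early rounds to save a
logarithm \citep{RSS12}.

\section{Model Formulation}

\noindent\textbf{Notations:} Logarithms are natural, and $\|\cdot\|$ is the
operator norm. For $s\in\{0,1,2,3\}^d$, let
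$\sigma^s=\sigma^{s_1}\otimes\cdots\otimes\sigma^{s_d}$ be the Pauli operator,
$\supp(s)=\{j:s_j\ne0\}$, and $|s|=|\supp(s)|$. Throughout, $1\le k\le d$,
$0<\epsilon\le1$, $0<\delta<1$, and
\[
D=4^k,\qquad m=\binom dk,\qquad \Lambda=\log\frac{4m}{\delta}>1 .
\]

\subsection{Quantum Learning Model}

A sample carries a label $y\in\{0,1\}$ with probability $p_y$, together with a
$d$-qubit state $\rho_y$. The probabilities and the states are unknown. Thus
$n$ samples are in the state $\omega^{\otimes n}$, where
$\omega=\sum_yp_y\,\rho_y\otimes|y\rangle\langle y|$. For an operator $X$ on $t$
samples, write $\av X=\tr(\omega^{\otimes t}X)$. Note that
$\av{X\otimes Y}=\av X\av Y$ when $X$ and $Y$ act on different samples.

A predictor is a measurement $\{M_0,M_1\}$ on the $d$ qubits. We identify it
with $G=M_1-M_0$, which can be any Hermitian operator with $\|G\|\le1$. Its
probability of mislabeling a fresh sample is
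\[
L(G)=p_0\tr(M_1\rho_0)+p_1\tr(M_0\rho_1)=\frac{1-f(G)}2,
\]
where $f(G)=\av{A_G}$ and $A_G=-G\otimes\sigma^3$. So learning amounts to
maximizing the linear function $f$.

\begin{definition}[$k$-qubit predictors]
For a set $J$ of $k$ qubits, $\cC_J$ is the set of predictors of the form
$\tilde G_J\otimes I$. The concept class $\cC$ is the union of these $m$ sets,
and $\opt=\min_{G\in\cC}L(G)$.
\end{definition}

Each $\cC_J$ is the unit ball of a real normed space of dimension $D$. We write
$dG$ for the uniform probability measure on it.

\begin{definition}[QPAC]
An algorithm $(\epsilon,\delta)$-learns $\cC$ if, for every $\omega$, it outputs
$\hat G\in\cC$ such that $L(\hat G)\le\opt+\epsilon$ with probability at least
$1-\delta$.
\end{definition}

\section{Main Results}

The following theorem is proved in Section~\ref{sec:final}.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a quantum algorithm that, given $n$
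samples, outputs a $k$-qubit predictor $\hat G$ such that, with probability at
least $1-\delta$,
\[
L(\hat G)\le\opt+C\sqrt{\frac{4^k}{n}\log\frac{d^k4^k}{\delta\,(k-1)!}} .
\]
\end{theorem}

The next statement explains why the Pauli learner is not enough. It plays no
part in the proof of Theorem~\ref{thm:main}, and is proved in the appendix.

\begin{proposition}\label{prop:lower}
Suppose an algorithm sees only the labels and the results of measuring each
qubit in an independent, uniformly random Pauli basis. If it
$(\frac1{24k},\frac12)$-learns $\cC$ from $n$ samples, then
$n\ge 9^k/16-9k3^k$.
\end{proposition}

For these $\epsilon,\delta$ and any $k\le d\le2^k$, Theorem~\ref{thm:main} needs
only $O(k^44^k)$ samples.

\subsection{The Tangent of the Logarithm}

For a positive definite matrix $X$, define
\[
Q_X(W)=\int_0^\infty(X+uI)^{-1}\,W\,(X+uI)^{-1}\,du .
\]
This plays the role of the quotient $W/X$. The map $Q_X$ is linear and preserves
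positivity. Moreover, $Q_X(X)=I$ and
$Q_{X\otimes I}(W\otimes A)=Q_X(W)\otimes A$. In particular, $Q_X$ turns any
family of positive operators with total $X$ into a measurement. We need the
following standard fact.

\begin{fact}\label{fact:tangent}
For positive definite $X$ and $Y$,
\begin{align}
X^{-1}-Y^{-1}&\le X^{-1}(Y-X)X^{-1},\label{eq:inv}\\
\log Y-\log X&\le Q_X(Y-X).\label{eq:log}
\end{align}
\end{fact}

\begin{proof}
In \eqref{eq:inv}, the right side minus the left side is
$(X^{-1}-Y^{-1})Y(X^{-1}-Y^{-1})\ge0$. Apply \eqref{eq:inv} to $X+uI$ and $Y+uI$
and integrate over $u>0$ to get \eqref{eq:log}.
\end{proof}

Averaging \eqref{eq:inv} over a random $Y$ with mean $X$ gives
$(\EE Y)^{-1}\le\EE[Y^{-1}]$. By \eqref{eq:log}, $Y\le X$ implies
$\log Y\le\log X$. Finally, the scalar Jensen inequality in the eigenbasis of
$X$ gives
\begin{equation}\label{eq:jensen}
-\log\av{X^{-1}}\le\av{\log X}\le\log\av X .
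\end{equation}

\subsection{Estimating the Weights}

Fix $0<\lambda\le\frac12$. Put $B_G=I+\lambda A_G>0$ and
$b_G=\av{B_G}=1+\lambda f(G)$. The weight of $G$ on $t$ samples is
$B_G^{\otimes t}$. The total weight of $\cC_J$ and its mean are
\[
Z_{J,t}=\int_{\cC_J}B_G^{\otimes t}\,dG,
\qquad
z_{J,t}=\av{Z_{J,t}}=\int_{\cC_J}b_G^t\,dG .
\]

\begin{lemma}\label{lem:weights}
For every $J$, every $t\ge1$ and every $G^*\in\cC_J$,
\[
\av{Z_{J,t}^{-1}}\le\frac{e^{2\lambda^2t}}{z_{J,t}}
\qquad\text{and}\qquad
z_{J,2t}\ge2^{-D}\,b_{G^*}^t\,z_{J,t}.
\]
\end{lemma}

\begin{proof}
The operator $Z_{J,t}/z_{J,t}$ is the mean of $(B_G/b_G)^{\otimes t}$ when $G$
has density $b_G^t/z_{J,t}$. Its inverse is therefore at most the mean of
$(b_GB_G^{-1})^{\otimes t}$. Since $\|A_G\|\le1$, we have
$B_G^{-1}\le(I-\lambda A_G)/(1-\lambda^2)$, and so
\[
b_G\av{B_G^{-1}}\le\frac{1-\lambda^2f(G)^2}{1-\lambda^2}\le e^{2\lambda^2}.
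\]
This proves the first inequality. For the second, the map $G\mapsto(G+G^*)/2$
sends $\cC_J$ into itself and scales volume by $2^{-D}$. Hence
\[
z_{J,2t}\ge2^{-D}\int_{\cC_J}\Big(\frac{b_G+b_{G^*}}2\Big)^{2t}dG
\ge2^{-D}\int_{\cC_J}(b_Gb_{G^*})^t\,dG .\qedhere
\]
\end{proof}

\subsection{Drawing the Predictor}\label{sec:draw}

Fix an integer $T\ge1$. To put the $m$ sets $\cC_J$ on an equal footing at time
$T$, we divide the weights in each set by that set's total weight on $T$
\emph{other} samples. That is, on $T+t$ samples we define
\[
W_t(J,G)=Z_{J,T}^{-1}\otimes B_G^{\otimes t},
\qquad
S_t=\sum_J\int_{\cC_J}W_t(J,G)\,dG=\sum_JZ_{J,T}^{-1}\otimes Z_{J,t}.
\]
These operators do not depend on $\omega$. The \emph{weighted learner} picks $t$
uniformly from $\{T,\dots,2T-1\}$, applies the measurement
\[
\big\{\,Q_{S_t}(W_t(J,G))\,dG\,\big\}_{J,\;G\in\cC_J}
\]
to $T+t$ samples, and returns the observed $G$ as $\hat G$.

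\begin{theorem}\label{thm:weights}
Let $h=\log(2^Dm)$, $T\ge4h$ and $\lambda=\sqrt{h/T}$. The weighted learner uses
at most $3T$ samples and satisfies $\EE L(\hat G)\le\opt+4\sqrt{h/T}$.
\end{theorem}

\begin{proof}
We have $S_{t+1}-S_t\otimes I=\lambda\sum_J\int W_t(J,G)\otimes A_G\,dG$. So
\eqref{eq:log}, with $X=S_t\otimes I$ and $Y=S_{t+1}$, gives
\[
\av{\log S_{t+1}}-\av{\log S_t}
\le\lambda\sum_J\int_{\cC_J}\big\langle Q_{S_t}(W_t(J,G))\big\rangle\,f(G)\,dG
=\lambda\,\EE[f(\hat G)\mid t],
\]
where the equality is Born's rule. Summing over $T\le t<2T$,
\begin{equation}\label{eq:telescope}
\av{\log S_{2T}}-\av{\log S_T}\le\lambda T\,\EE f(\hat G).
\end{equation}
We bound the two terms on the left using \eqref{eq:jensen} and
Lemma~\ref{lem:weights}. First,
\[
\av{\log S_T}\le\log\sum_J\av{Z_{J,T}^{-1}}\,z_{J,T}\le\log m+2\lambda^2T .
\]
Next, let $G^*$ be optimal in $\cC$, and take $J$ with $G^*\in\cC_J$. Since
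$S_{2T}\ge Z_{J,T}^{-1}\otimes Z_{J,2T}$ and the logarithm is monotone,
\begin{align*}
\av{\log S_{2T}}
&\ge-\log\big(z_{J,T}\av{Z_{J,2T}^{-1}}\big)
\ge\log\frac{z_{J,2T}}{z_{J,T}}-4\lambda^2T\\
&\ge T\log b_{G^*}-D\log2-4\lambda^2T .
\end{align*}
Also $\log b_{G^*}\ge\lambda f(G^*)-\lambda^2$, because $\lambda\le\frac12$.
Substituting into \eqref{eq:telescope} yields
\[
f(G^*)-\EE f(\hat G)\le7\lambda+\frac h{\lambda T}=8\sqrt{h/T}.
\]
The claim follows from $L=(1-f)/2$.
\end{proof}

If a projective predictor is wanted, return $\sign(\hat G-uI)$ with $u$ uniform
on $[-1,1]$. Its mean is $\hat G$, so the guarantee is unchanged.

\subsection{The Pauli Learner}

For each sample, read the label $y$ and draw $c\in\{1,2,3\}^d$ uniformly.
Measure $\sigma^{c_j}$ on qubit $j$, with outcome $o_j=\pm1$. Write $s\preceq c$
if $s_j\in\{0,c_j\}$ for all $j$, an event of probability $3^{-|s|}$. For
$G=\sum_sg_s\sigma^s$, the variable
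\[
\xi(G)=(2y-1)\sum_{s\preceq c}3^{|s|}g_s\prod_{j\in\supp(s)}o_j
\]
is therefore an unbiased estimate of $f(G)$. Let $\hat f(G)$ be its average over
the samples. The Pauli learner returns a maximizer of $\hat f$ over $\cC$. This
is Algorithm~1 of \citet{HS21}: the maximum over $\cC_J$ is the trace norm of
$2^{-d}\sum_{\supp(s)\subseteq J}\hat f(\sigma^s)\sigma^s$, and the sign of that
operator attains it.

\begin{lemma}\label{lem:pauli}
The Pauli learner $(\epsilon,\delta)$-learns $\cC$ from
$O(D(D+\Lambda)/\epsilon^2)$ samples.
\end{lemma}

\begin{proof}
Let $G\in\cC_J$, so that $\sum_sg_s^2=2^{-d}\tr G^2\le1$. The sum of $3^{|s|}$
over all $s\preceq c$ supported in $J$ is $(1+3)^k=D$. By Cauchy--Schwarz,
\[
\xi(G)^2\le D\sum_{s\preceq c}3^{|s|}g_s^2 .
\]
Thus $\EE\,\xi(G)^2\le D$ and $|\xi(G)|\le D$, and Bernstein's inequality gives
\[
\PP\{|\hat f(G)-f(G)|>\epsilon/2\}\le2e^{-n\epsilon^2/(12D)} .
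\]
Each unit ball $\cC_J$ has a $\frac12$-net of at most $5^D$ points. If
$n\ge12D\epsilon^{-2}\log(2m5^D/\delta)$, then with probability at least
$1-\delta$ we have $|\hat f-f|\le\epsilon/2$ on all $m$ nets. By linearity,
$\sup_\cC|\hat f-f|\le\frac\epsilon2+\frac12\sup_\cC|\hat f-f|$, so this
supremum is at most $\epsilon$. Hence $f(\hat G)\ge\max_\cC f-2\epsilon$, that
is, $L(\hat G)\le\opt+\epsilon$.
\end{proof}

In particular, the Pauli learner alone satisfies Theorem~\ref{thm:main} with
$O(2^k)$ in place of $C$.

\subsection{Algorithm and Proof of the Main Theorem}\label{sec:final}

The algorithm depends on which of $D$ and $\Lambda$ is larger.
\begin{itemize}
\item If $\Lambda\ge D$, run the Pauli learner.
\item If $\Lambda<D$, run the weighted learner $r=\lceil\log_2(2/\delta)\rceil$
times independently, with $T=\lceil256h/\epsilon^2\rceil$. Test each output on
its own $N=\lceil8\epsilon^{-2}\log(4r/\delta)\rceil$ fresh samples, and return
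one that makes the fewest mistakes.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the first case, Lemma~\ref{lem:pauli} shows that the algorithm
$(\epsilon,\delta)$-learns $\cC$ from $O(D\Lambda/\epsilon^2)$ samples.

In the second case, the excess loss of each run is nonnegative, and its mean is
at most $\epsilon/4$ by Theorem~\ref{thm:weights}. By Markov's inequality, some
run has excess loss at most $\epsilon/2$, except with probability
$2^{-r}\le\delta/2$. By Hoeffding's inequality, all $r$ test errors are within
$\epsilon/4$ of the true losses, except with probability
$2re^{-N\epsilon^2/8}\le\delta/2$. So the algorithm $(\epsilon,\delta)$-learns
$\cC$. Since $r=O(\Lambda)$ and $h\le D+\Lambda$, the number of samples is at
most
\[
r(3T+N)=O\big(\Lambda(D+\Lambda)/\epsilon^2\big)=O(D\Lambda/\epsilon^2).
\]

In both cases $C^2D\Lambda/\epsilon^2$ samples suffice, for an absolute constant
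$C$. Given $n$, take $\epsilon=C\sqrt{D\Lambda/n}$; if this exceeds $1$, any
predictor will do. The theorem follows because
$4m\le4d^k/k!\le d^k4^k/(k-1)!$.
\end{proof}

\section*{Discussion and Future Directions}

Theorem~\ref{thm:weights} uses only that $\cC$ is a union of $m$ compact convex
sets of dimension $D$. At constant confidence it gives
$O((4^k+\log\binom dk)/\epsilon^2)$ samples, so the costs of choosing the qubits
and of choosing the measurement add rather than multiply. Two questions remain.
The first is whether $\log(1/\delta)$ can be made additive as well. The second
concerns computation: the weighted learner measures many samples jointly, and we
make no claim that this can be done by a small circuit.

\appendix
\section{Proof of Proposition~\ref{prop:lower}}

Let $s$ range over $\{1,2,3\}^k$, with $\sigma^s$ acting on the first $k$
qubits. For signs $\theta=(\theta_s)$, put
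\[
R_\theta=a\sum_s\theta_s\sigma^s,\qquad a=(6k3^k)^{-1/2}.
\]
For fixed Hermitian $q\times q$ matrices $H_i$ and independent uniform signs
$\theta_i$, the matrix Rademacher bound \citep[Theorem~4.1]{Tropp12} states that
\[
\PP\Big\{\Big\|\sum_i\theta_iH_i\Big\|\ge1\Big\}
\le2q\exp\Big(-\frac1{2\|\sum_iH_i^2\|}\Big).
\]
For $R_\theta$ the right side is $2^{k+1}e^{-3k}<\frac12$. So the set
$\Theta=\{\theta:\|R_\theta\|\le1\}$ contains at least half of all sign vectors.

Draw $\theta$ uniformly from $\Theta$. Let the labels be uniform, and let
$\rho_y=2^{-d}(I+(2y-1)R_\theta)$. Then $f(G)=a\sum_sg_s\theta_s$, and the
predictor $R_\theta\in\cC$ has $f(R_\theta)=1/(6k)$. Write $\hat g_s$ for the
Pauli coefficients of the output. Excess loss at most $1/(24k)$ implies the
event
\[
E=\Big\{a\sum_s\hat g_s\theta_s\ge\frac1{12k}\Big\}.
\]
Thus $P(E)\ge\frac12$, where $P$ is the joint law of $\theta$, the $n$ records
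$(y,c,o)$, and the output.

Let $P_0$ be the corresponding law when $\theta$ is uniform over all sign
vectors and the records are uniform and independent of $\theta$. Since
$\sum_s\hat g_s^2\le1$, Hoeffding's inequality gives
$P_0(E)\le\exp(-3^k/(48k))$.

Under $P$ and given $\theta$, the records are independent. Each has density
\[
1+a(2y-1)\,\theta_{(c_1,\dots,c_k)}\,o_1\cdots o_k
\]
with respect to the uniform law. Its relative entropy from that law is at most
its $\chi^2$-divergence, which equals $a^2$. The chain rule and data processing
now give
\[
\log2+na^2\ge\mathrm{KL}(P\|P_0)\ge P(E)\log\frac1{P_0(E)}-\log2
\ge\frac{3^k}{96k}-\log2 .
\]
Therefore $n\ge9^k/16-(12\log2)\,k3^k\ge9^k/16-9k3^k$. \qed

\end{document}
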